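# Uniqueness and symmetry breaking of 3D mean shape under small isotropic noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central limit theorem for mean shape needs a mean that is regular and unique. We ask when the mean is unique in the standard model, a template of $k\ge4$ landmarks in $\mathbb R^3$ with independent isotropic Gaussian noise of level $\sigma$. First we show that manifold stability rules out uniqueness for collinear templates. Then, for sufficiently small $\sigma$ and all templates of unit spectral norm, we determine the sets of intrinsic, Ziezold and full Procrustes means. Uniqueness fails exactly for templates of rank at most two whose second singular value lies below a threshold $\tau(\sigma)\sim\sqrt{2\pi}\,\sigma^3$. For planar templates at the threshold, sample means converge at the rate $n^{-1/6}$. For all remaining templates the usual central limit theorem holds.

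## 1 Three Types of Means of a Noisy Template

Suppose that $k\ge4$ landmarks in $\mathbb R^3$ carry independent $\mathcal N(0,\sigma^2I)$ errors. After Helmert centering we observe
$$X=\mu+\sigma Z\in\mathbb R^{3\times(k-1)},$$
where $Z$ has independent standard normal entries. Scaling $\mu$ and $\sigma$ together does not affect shape, so we normalize the singular values of the *template* $\mu$ to $1=\lambda_1\ge\lambda_2\ge\lambda_3\ge0$.

Kendall's space $\Sigma_3^k$ consists of the classes $[p]$ of non-zero matrices modulo $SO(3)$ and scaling. We call $p$ *collinear*, *planar* or *solid* if its rank is $1$, $2$ or $3$. The collinear shapes are singular. The others are regular and form the manifold part. The intrinsic distance $d$ is given by
$$\cos d([x],[p])=\frac{h(xp^T)}{\|x\|\,\|p\|},\qquad h(A)=\max_{g\in SO(3)}\langle g,A\rangle ,$$
with the Frobenius norm and inner product. A *mean* is a minimizer of
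$$F(p)=\mathbb E f(X,p),\qquad f(x,p)=\psi\big(\cos d([x],[p])\big).$$
The three types of means in Huckemann (2011a) correspond to the following choices.

| intrinsic | Ziezold | full Procrustes |
|---|---|---|
| $\psi(c)=\arccos^2c$ | $\psi(c)=2-2c$ | $\psi(c)=1-c^2$ |

We only use that $\psi$ is smooth on $[0,1]$ with $\psi(1)=0$, $\psi'(1)=-2$ and $\psi'<0$ on $(0,1]$. Constants may depend on $k$ and $\psi$. Since $f(xQ,pQ)=f(x,p)$ for orthogonal $Q$, we take $\mu=\operatorname{diag}(1,\lambda_2,\lambda_3)$, padded with zero columns.

For landmarks in the plane, the Procrustes mean in this model is the shape of the template (Kent and Mardia (1997); Le (1998)). Beyond that case, the deviation of the mean from the template has been studied by Huckemann (2011b) and Miolane et al. (2017), and orthogonally aligned noise by Yin and Ling (2026). Manifold stability, i.e. regularity of the mean, is well understood (Huckemann (2011a, 2012); Tran Van et al. (2025)). The classical criteria for uniqueness, however, require support in a small ball of a manifold (Groisser (2005); Afsari (2011)). They cover neither Gaussian noise nor neighborhoods of singular shapes. This leads to our question: *for which templates is the mean unique?*

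## 2 Manifold Stability Against Uniqueness

**Proposition 2.1.** *Let $\sigma>0$ be arbitrary. No mean is collinear. If $\lambda_3=0$, a unique mean is planar. If $\lambda_2=0$, the mean is not unique.*

**Proof.** For a matrix with columns $a,a',0$ in any order,
$$h^2=\|a\|^2+\|a'\|^2+2\|a\times a'\|. \tag{1}$$
Let $c,c'$ be orthonormal. By (1), $t\mapsto F(e_1c^T+te_2c'^T)$ has negative right derivative at $0$. This gives the first assertion, which is manifold stability.

If $\lambda_3=0$, then $F$ is invariant under $p\mapsto\operatorname{diag}(1,1,-1)p$. No solid shape equals its mirror image, which gives the second assertion.

Let $\lambda_2=0$ and suppose that $[p]$ is the only mean. Invariance under $O(k-2)$ acting on the last columns gives $p^Tp=\operatorname{diag}(c_1,c_2I_{k-2})$. Rank two then forces $k=4$ and $[p]=[\operatorname{diag}(0,1,1)]$. Put $p'=\operatorname{diag}(1,1,0)$.

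Let $x$ be uniform on the unit sphere, with column lengths $t_1,t_2,t_3$. Given these lengths, $f(x,p)$ and $f(x,p')$ have expectations $\Lambda(t_2,t_3)$ and $\Lambda(t_2,t_1)$. By (1), $\Lambda$ is strictly decreasing in its second argument. The density of $X/\|X\|$, averaged over $SO(3)$, is a mixture of functions $\sinh(ct_1)/(ct_1)$, hence a strictly increasing function $g(t_1)$. Exchanging $t_1$ and $t_3$ yields
$$2\big(F(p)-F(p')\big)=\mathbb E\big[(\Lambda(t_2,t_3)-\Lambda(t_2,t_1))(g(t_1)-g(t_3))\big]>0,$$
a contradiction. $\square$

For small noise we can say exactly how far this failure extends.

**Definition.** A regular mean is *non-degenerate* if $F$ is $C^2$ near it, with positive definite Hessian on the manifold part.

**Theorem 2.2.** *Fix $k\ge4$ and $\psi$. There are $\sigma_0>0$ and a positive function $\tau$ on $(0,\sigma_0)$ with*
$$\lim_{\sigma\to0}\tau(\sigma)/\sigma^3=\sqrt{2\pi}$$
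*such that for all $\sigma<\sigma_0$ and all templates with $\lambda_1=1$ the means are as follows.*

| | template | set of means |
|---|---|---|
| (a) | $\lambda_3>0$ or $\lambda_2>\tau$ | one non-degenerate mean, planar if $\lambda_3=0$ |
| (b) | $\lambda_3=0$, $\lambda_2=\tau$ | one planar mean, with Hessian of nullity $k-3$ |
| (c) | $\lambda_3=0$, $0<\lambda_2<\tau$ | a sphere $S^{k-4}$ of solid shapes |
| (d) | $\lambda_2=0$ | solid shapes, one for each oriented $2$-plane in $\mathbb R^{k-2}$ |

*In (c) and (d) the squared singular values of the means are, up to scale,*
$$1\quad\text{and}\quad\tfrac\pi4\sigma^2\big(1\pm\lambda_2^2/\tau^2+o(1)\big),$$
*uniformly in $\lambda_2$ as $\sigma\to0$.*

The proof occupies the next two sections.

## 3 The Fréchet Function Near a Collinear Shape

The loss $f$ has kinks, and Gaussian noise reaches all of them. We first show that integration smooths them sufficiently.

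Let $s_1\ge s_2\ge|s_3|$ be the singular values of a $3\times3$ matrix $A$, where $s_3$ carries the sign of $\det A$. Writing rotations as unit quaternions $q$ gives $\langle g(q),A\rangle=q^TM(A)q$ (Horn (1987)). Here $M/2$ is a linear isometry onto the traceless symmetric $4\times4$ matrices, and $M(A)$ has the eigenvalues
$$s_1\pm(s_2+s_3),\qquad -s_1\pm(s_2-s_3).$$
The largest of these is $h(A)$.

**Lemma 3.1.** *Near every $A_0\neq0$ we have $h=\ell+\lambda_{\max}\circ\xi$, where $\ell$ is smooth and $\xi$ is a smooth map into the traceless symmetric $j\times j$ matrices, $j\le3$. The map $\xi$ is a submersion as a function of the first two columns alone.*

**Proof.** The top eigenspace $E$ of $M(A_0)$ has dimension $j\le3$. Restrict $M(A)$ to the spectral subspace of its $j$ largest eigenvalues. In a smooth orthonormal frame, write the restriction as $\ell(A)I+\xi(A)$. Then $d\xi_{A_0}(B)$ is the traceless part of the compression of $M(B)$ to $E$.

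Suppose that this is not onto when $B$ is required to have vanishing third column. Then some non-zero traceless matrix supported on $E$ equals $M(B')$, where only the third column of $B'$ is non-zero. But then $M(B')$ has the eigenvalues $\pm\|B'\|$ and is invertible, contradicting $j\le3$. $\square$

Near a matrix of rank one we have $j=2$ and $\ell=s_1$. There we view $\xi$ as a vector in $\mathbb R^2$ of length $s_2+s_3$. The lemma also shows that for regular $p$, almost surely, the optimal rotation for $Xp^T$ is unique and $f(X,\cdot)$ is smooth near $p$.

**Lemma 3.2.** *For a smooth function $g$ on the unit sphere, $p\mapsto\int f(x,p)g(x)\,dx$ is $C^5$ on the regular matrices. For $1\le\|p\|\le2$, its derivatives up to order five are bounded by $C\lambda_2(p)^{-C}\|g\|_{C^5}$, where $\lambda_2(p)$ is the second singular value.*

**Proof.** Let $A$ have columns $a_1,a_2,a_3$, with $a_3$ bounded. Let $\Phi$ be smooth, with support in $(a_1,a_2)$ contained in a fixed ball, and let $\omega$ be a parameter. We claim that
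$$\int_{\mathbb R^6}\Phi\big(h(A),a_1,a_2,\omega\big)\,da_1\,da_2 \tag{2}$$
is $C^5$ in $(a_3,\omega)$ with norm at most $C\|\Phi\|_{C^5}$.

First cut the integrand off to $1\le\|A\|\le4$. Using a finite partition of unity and Lemma 3.1, take the entries of $\xi$ as some of the integration variables. The non-smooth term $\lambda_{\max}(\xi)$ then no longer depends on $(a_3,\omega)$, and we may differentiate under the integral. In general, use a dyadic partition of unity and the homogeneity of $h$. The shell $\|A\|\asymp2^{-i}$ contributes at most $C2^{-6i}2^{5i}\|\Phi\|_{C^5}$, which is summable. This proves the claim.

Now use a radial cutoff to write the integral in the lemma as one over matrices $x$ with $1\le\|x\|\le2$. We may differentiate at a diagonal $p$. By Gram–Schmidt, rotate nearby $p$ so that the first two entries of the third row vanish. As integration variables take the first two columns $a_1,a_2$ of $xp^T$ and the last $k-3$ columns of $x$. Then $a_3$ does not depend on $a_1,a_2$, and the inner integral has the form (2). All derivatives of these substitutions are bounded by powers of $1/\lambda_2(p)$. $\square$

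Put $N=k-2$ and $\mu_0=e_1e_1^T$. Shapes within distance $O(\delta)$ of $[\mu_0]$ are represented by
$$p_\delta(x,z)=\begin{pmatrix}1&\delta x\\0&\delta z\end{pmatrix},\qquad x\in\mathbb R^{1\times N},\quad z\in\mathbb R^{2\times N}\cong\mathbb C^N,$$
with $(x,z)$ bounded and $z$ determined up to $SO(2)$. Write $r=\|z\|$, $\hat z=z/r$, and $(\zeta,z)=\sum_j\zeta_j\bar z_j$. Then
$$\max_{g\in SO(2)}\langle g,\zeta z^T\rangle=|(\zeta,z)|,\qquad |(\zeta,z)|^2=\|\zeta z^T\|^2+2\det(\zeta z^T).$$

Let $Y$ have upper right block $y$ and lower right block $\zeta$. Rotate the first column of $\mu_0+\delta Y$ onto the first axis and expand $h$ to first order at $e_1e_1^T$, where the optimal rotations form $SO(2)$. This gives
$$\delta^{-2}f\big(\mu_0+\delta Y,p_\delta(x,z)\big)\to\|x-y\|^2+\|z\|^2+\|\zeta\|^2-2|(\zeta,z)| \tag{3}$$
locally uniformly as $\delta\to0$. By the triangle inequality, the left side is at most $C(1+\|Y\|^2)$.

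For the template $\mu=p_\sigma(0,b)$ define
$$H_\sigma(b,x,z)=\sigma^{-2}F\big(p_\sigma(x,z)\big).$$
By (3), $H_\sigma$ converges locally uniformly to
$$H_0=3N+\|b\|^2+\|x\|^2+r^2-2r\,\varphi\big(|(b,\hat z)|^2\big). \tag{4}$$
Here $\varphi(t)=\mathbb E|\sqrt t+\zeta_0|$ with $\zeta_0$ standard normal in $\mathbb R^2$. This is the mean of a Rice distribution,
$$\varphi(t)=\kappa\,{}_1F_1(-\tfrac12;1;-\tfrac t2)=\kappa\big(1+\tfrac t4+O(t^2)\big),\qquad\kappa=\sqrt{\pi/2},$$
and $\varphi'>0$.

**Lemma 3.3.** *(i) On compact sets with $z\ne0$, $H_\sigma$ is the sum of a function that is smooth in $(\sigma,b,x,z)$ up to $\sigma=0$ and a remainder. The derivatives of the remainder, of order at most five in $(x,z)$ and of any order in $b$, are $O(\sigma^j)$ for every $j$.*

*(ii) Let $\mu=p_\delta(0,b)$ with $\delta\to0$, $\sigma/\delta\to0$ and $b\to b_\infty\ne0$. Near $(x,z)=(0,b_\infty)$, the function $\delta^{-2}F(p_\delta(x,z))$ converges in $C^2$ to the right side of (3) with $y=0$, $\zeta=b_\infty$.*

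**Proof.** Let $W=X-\mu_0$ be small and $\omega=(\delta,x,z)$. The matrix $Xp_\delta^T$ has rank one if $\delta=0$ or $W=0$. Hence $\xi(Xp_\delta^T)=\delta\,\tilde\xi(W,\omega)$, with $\tilde\xi$ smooth and $\tilde\xi(0,\omega)=0$. At $W=0$, $\delta=0$, the differential of $\tilde\xi$ maps a lower right block $\zeta$ to a vector of length $|(\zeta,z)|$, so it is onto.

Thus, locally in $\omega$, there is a smooth family of local diffeomorphisms $W=\Theta(V,\omega)$ fixing $0$ such that $\tilde\xi=V'$, the first two coordinates of $V$. Substituting $W=\delta Y$ and $V=\delta U$ gives
$$Y=\Big(\int_0^1D_V\Theta(t\delta U,\omega)\,dt\Big)U,\qquad h(Xp_\delta^T)=\ell(Xp_\delta^T)+\delta^2\|U'\|,$$
and $\|Y\|\asymp\|U\|$. For fixed $U$, therefore, $Y$, the Jacobian and $f$ are smooth in $\omega$ up to $\delta=0$, with derivatives of polynomial growth in $U$. By (3) and Taylor's formula, the same holds for $\delta^{-2}f$.

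Choose a cutoff $\chi(W)$ with small support, equal to one near $0$. After radial integration, Lemma 3.2 bounds the relevant derivatives of $\delta^{-2}\mathbb E[(1-\chi)f]$ by $\sigma^{-C}e^{-c/\sigma^2}$. The term $\delta^{-2}\mathbb E[\chi f]$ is an integral over $U$ against the normal density of $Y$, which has standard deviation $\sigma/\delta$. For $\delta=\sigma$, differentiation under the integral proves (i).

For (ii), split once more, with a cutoff in $Y$ to a small neighborhood of the limit of $\mathbb EY$. Outside, the density and its derivatives are at most $(\delta/\sigma)^Ce^{-c(1+\|Y\|^2)\delta^2/\sigma^2}$, so this part tends to zero in $C^2$. Inside, keep $Y$ as the variable. There $\tilde\xi(\delta Y,\omega)/\delta$ is smooth and non-zero, so $\delta^{-2}f$ is smooth in $(Y,\omega)$ up to $\delta=0$. Since the law of $Y$ tends to a point mass, (ii) follows. $\square$

For $b=0$, the limit (4) is minimal on a whole projective space $\mathbb CP^{N-1}$, namely $x=0$, $r=\kappa$. This degeneracy is lifted only at fourth order in $\sigma$.

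**Lemma 3.4.** *In $C^5$ on $1\le r\le2$,*
$$H_\sigma(0,0,z)=a_\sigma(r)+\kappa\sigma^4r^3\operatorname{tr}\big((\hat z\hat z^T)^2\big)+O(\sigma^5), \tag{5}$$
*where $a_\sigma(r)\to3N+r^2-2\kappa r$ with all derivatives.*

**Proof.** Rotating the first column of $X$ onto the first axis, we may take
$$X=\begin{pmatrix}\varrho&\sigma y\\0&\sigma\zeta\end{pmatrix},\qquad Xp_\sigma(0,z)^T=\varrho A,\qquad A=\begin{pmatrix}1&tv\\0&tB\end{pmatrix}.$$
Here $\varrho=\|e_1+\sigma Z_1\|$, the variables $Z_1,y,\zeta$ are independent standard normal, and $t=\sigma^2/\varrho$, $v=yz^T$, $B=\zeta z^T$. With an exponentially small error we restrict to $\|Z_1\|,\|y\|,\|\zeta\|\le\sigma^{-1/2}$. The $O$-terms below have constants polynomial in these norms.

Let $g\in SO(2)$ be optimal for $B$. Then $S=g^TB$ is symmetric with trace $\eta=|(\zeta,z)|$. The largest eigenvalue of $AA^T$ is
$$s_1^2=1+t^2\|v\|^2+t^4\|Bv^T\|^2+O(t^6).$$
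By Cayley–Hamilton, $B^TB+(\det B)I=\eta S$. Hence
$$(s_2+s_3)^2=\|A\|^2-s_1^2+\frac{2\det A}{s_1}=t^2\big(\eta-\tfrac12t^2vSv^T\big)^2+O(t^6).$$
Taking roots gives
$$h(\varrho A)=\varrho+\sigma^2\eta+\frac{\sigma^4\|v\|^2}{2\varrho}-\frac{\sigma^6}2\big(vSv^T+e_\sigma\big),$$
where $e_\sigma$ is polynomially bounded and tends to zero whenever $\eta\neq0$. With $P=\|X\|\,\|p_\sigma(0,z)\|$ and $c_0=(\varrho+\sigma^2\eta)/P$, dominated convergence yields
$$F=\mathbb E\,\psi(c_0)+\sigma^4\,\mathbb E\,\frac{\psi'(c_0)\|v\|^2}{2\varrho P}+\sigma^6\,\mathbb E[vSv^T]+o(\sigma^6).$$

The first two terms depend on $z$ only through $r$. Indeed, the law of $\zeta$ is unitarily invariant, and the average of $\|v\|^2$ over the direction of $y$ is $\|y\|^2r^2/N$. Further, $\mathbb E[g^T\zeta]=\kappa\hat z$ and $\mathbb E[v^Tv]=zz^T$. By independence,
$$\mathbb E[vSv^T]=\kappa r^3\operatorname{tr}\big((\hat z\hat z^T)^2\big).$$
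This identifies the Taylor coefficients of $H_\sigma=\sigma^{-2}F$ up to order four, modulo functions of $r$. Lemma 3.3(i) supplies the remainder in $C^5$. $\square$

## 4 Locating the Means

From now on $b=\operatorname{diag}(b_2,b_3)$, padded with zeros, where $b_i=\lambda_i/\sigma$. With $J=\operatorname{diag}(1,-1)$, the function $H_\sigma$ is invariant under

- $b\mapsto gb$ and, separately, $z\mapsto gz$, for $g\in SO(2)$;
- $(b,z)\mapsto(Jb,Jz)$;
- $(b,x,z)\mapsto(bQ,xQ,zQ)$, for $Q\in O(N)$.

In particular it is even in $b$ and even in $x$. By Lemma 3.3(i), its second derivatives in $b$ converge in $C^5$. Hence, as $\sigma,b\to0$,
$$H_\sigma(b,0,z)=H_\sigma(0,0,z)+\|b\|^2-\tfrac{\kappa r}2|(b,\hat z)|^2+o(\|b\|^2) \tag{6}$$
in $C^5$ on $1\le r\le2$.

Since $f\asymp d^2$ and $F(\mu)=O(\sigma^2)$, every mean lies within $O(\sigma)$ of $[\mu]$. For $\sigma,b\to0$, (4) then shows that $x\to0$ and $r\to\kappa$ at the means. Nearby, $H_\sigma$ is even and strongly convex in $x$. So $x=0$ at every mean, and $x$ contributes a separate positive block to the Hessian. We drop $x$ from the notation in this regime.

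**Lemma 4.1.** *There is $K\ge3$ such that for small $\sigma$ and $\|b\|>K\sigma^2$ the mean is unique and non-degenerate.*

**Proof.** Otherwise there is a sequence of counterexamples with $\sigma\to0$ and $\|b\|/\sigma^2\to\infty$. After passing to a subsequence, $b/\|b\|\to\hat b$ and one of four cases occurs.

1. $\mu$ tends to a regular $\mu_\infty$. The loss is smooth near $(\mu_\infty,\mu_\infty)$ and Lemma 3.2 controls the tails. So $F\to f(\mu_\infty,\cdot)$ in $C^2$ near $\mu_\infty$.
2. $\|b\|\to\infty$ and $\delta=\sigma\|b\|\to0$. Lemma 3.3(ii) applies, with $b_\infty=\hat b$.
3. $b\to b_\infty\ne0$. Lemma 3.3(i) applies. Since $\varphi'>0$, the limit (4) has the unique non-degenerate minimizer $x=0$, $z=\varphi(\|b_\infty\|^2)\hat b$ modulo $SO(2)$.
4. $b\to0$.

In the first three cases, the means converge to a non-degenerate minimizer of a $C^2$ limit. Eventually they lie in a convex coordinate neighborhood on which the Hessian is positive definite, a contradiction.

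In the fourth case, (5) and (6) give
$$H_\sigma=a_\sigma(r)+\|b\|^2\Big(1-\tfrac{\kappa r}2|(\hat b,\hat z)|^2+o(1)\Big)$$
in $C^2$. Comparing values at fixed $r$ shows that $\hat z\to\hat b$ in $\mathbb CP^{N-1}$ at the means. On a fixed convex coordinate neighborhood of $(\kappa,\hat b)$, the radial entry of the Hessian tends to $2$, the angular block is at least $c\|b\|^2I$, and the mixed entries are $O(\|b\|^2)$. So the Hessian is positive definite there, again a contradiction. $\square$

Fix this $K$ and let $\|b\|\le K\sigma^2$. We next reduce to matrices $z$ with two columns.

**Lemma 4.2.** *For small $\sigma$ and every minimizer $z$, the rows of $b$ and $z$ together span at most two dimensions. If both matrices have rank two, the last $N-2$ columns of $z$ contribute a separate positive block to the Hessian.*

**Proof.** We may assume $b\neq0$. We use a variant of the identity of Stein (1981). For fixed $p=p_\sigma(0,z)$, write $f(X,p)=\Psi(Xp^T,\|X\|^2)$ and put
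$$\Psi^+(A,t)=\int_0^\infty\Psi(A,t+2\sigma^2s)e^{-s}\,ds .$$
Then $\Psi=\Psi^+-2\sigma^2\partial_t\Psi^+$. Gaussian integration by parts, applied to $\Psi^+$, gives
$$\nabla_\mu F=\sigma^{-2}\mathbb E[\Psi\cdot(X-\mu)]=\mathbb E[\nabla_A\Psi^+]\,p+2\,\mathbb E[\partial_t\Psi^+]\,\mu .$$
Here $\nabla_A\Psi^+=-wR$, where $R$ is the optimal rotation and $0\le w\le C/\|X\|$. If $L$ denotes the lower right $2\times2$ block of $\mathbb E[wR]$, then
$$\nabla_bH_\sigma=-Lz+cb\qquad\text{with a scalar }c. \tag{7}$$

We show that $L$ is invertible at a minimizer. Multiplying $X$ by $\operatorname{diag}(1,-1,-1)$ shows that $L$ is odd in $b$. As $\sigma\to0$ we have $w\to2$, and the block of $R$ tends almost surely to the rotation by $\arg(b+\zeta,z)$. Derivatives in $b$ fall on the Gaussian density, and $\mathbb E\|X\|^{-4}$ stays bounded. So $L$ converges together with its first derivatives in $b$. Viewing complex numbers as $2\times2$ matrices, the limit is $4\varphi'(|(b,\hat z)|^2)(b,\hat z)$. Thus
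$$L=\kappa\,(b,\hat z)+o(\|b\|).$$
The first term of (6) is invariant under $z\mapsto zQ$, and aligning singular vectors gives $\max_Q|(b,\hat zQ)|\ge\|b\|/2$. Hence $|(b,\hat z)|\ge\|b\|/3$ at a minimizer, and $L$ is invertible.

For skew $\Omega$, the function $t\mapsto H_\sigma(b,ze^{t\Omega})=H_\sigma(be^{-t\Omega},z)$ is minimal at $0$. By (7), this means
$$b^TLz=z^TL^Tb .$$
If one of $b,z$ has rank two, its row space therefore contains that of the other. If neither has, the first assertion is trivial.

Finally let $b=(b_0,0)$ and $z=(z_0,0)$ with $b_0,z_0$ invertible, and take $\Omega=\left(\begin{smallmatrix}0&T\\-T^T&0\end{smallmatrix}\right)$. The vectors $z\Omega=(0,z_0T)$ exhaust the directions in question. By (7), the second derivative at $t=0$ is $\operatorname{tr}(T^Tb_0^TLz_0T)$. This form is non-negative by minimality and non-singular, hence positive. Mixed terms vanish because $H_\sigma$ is even in the block of the last $N-2$ columns. $\square$

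**Proof of Theorem 2.2.** By Lemma 4.1 and Proposition 2.1, it remains to treat $\|b\|\le K\sigma^2$. By Lemma 4.2, some $Q\in O(N)$ with $bQ=b$ moves any given minimizer into the first two columns. So we first let $z$ be a $2\times2$ matrix.

*Step 1: coordinates.* Modulo $SO(2)$, $z$ is described by $r$ and the point $(u_1,u_2,u_3)\in S^2$ given by
$$\hat z^T\hat z=\frac12\begin{pmatrix}1+u_1&u_2\\u_2&1-u_1\end{pmatrix},\qquad u_3=2\det\hat z .$$
Let $u=(u_1,u_2)$, which ranges over the closed unit disc $D$. Then
$$\operatorname{tr}\big((\hat z\hat z^T)^2\big)=\tfrac12(1+\|u\|^2),\qquad|(b,\hat z)|^2=\tfrac12\|b\|^2+\tfrac12(b_2^2-b_3^2)u_1+b_2b_3u_3 .$$

Split $H_\sigma=H^++H^-$ into its even and odd parts in $u_3$. A $C^4$ function that is even in $u_3$ is a $C^2$ function of $u_3^2$ and the remaining variables, with a corresponding bound on norms (Whitney (1943)). It is therefore $C^2$ on $[1,2]\times D$. In this $C^2$ norm, (5) and (6) give
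$$H^+=\tilde a(r)+\tfrac\kappa2r^3\sigma^4\|u\|^2-\tfrac\kappa4r(b_2^2-b_3^2)u_1+o(\sigma^4), \tag{8}$$
where $\tilde a\to3N+r^2-2\kappa r$.

By the symmetries, $H^-$ is odd in each of $b_2$ and $b_3$. So $H^-/(b_2b_3)$ is an average of $\partial_{b_2}\partial_{b_3}H^-$ and converges in $C^5$. Division by $u_3$ costs one derivative and leaves an even function. Therefore
$$H^-=-b_2b_3\,u_3\,q(r,u),\qquad q\to\kappa r/2\quad\text{in }C^2([1,2]\times D). \tag{9}$$

*Step 2: convexity.* Let primes denote derivatives in a direction $(\dot r,\dot u)$. Since $\kappa>1$, (8) gives
$$(H^+)''\ge\dot r^2+\sigma^4\|\dot u\|^2$$
for small $\sigma$. On the open upper hemisphere, $u_3=\sqrt{1-\|u\|^2}$ satisfies $u_3''\le-(u_3')^2/u_3$. Completing the square yields
$$(-qu_3)''\ge-|q''|-(q')^2/q\ge-C\dot r^2-o(1)\|\dot u\|^2 .$$
As $0\le b_2b_3\le K^2\sigma^4$, the function $H_\sigma$ has positive definite Hessian in $(r,u)$ there.

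Let $b_3>0$. By (9), all minimizers have $u_3\ge0$. None lies on the equator, because the inward slope of $H^-$ at $\partial D$ is $-\infty$. So there is exactly one minimizer. By the convexity and Lemma 4.2 it is non-degenerate. This proves (a) for solid templates.

*Step 3: the threshold.* Let $b_3=0$ and $\beta=b_2^2/\sigma^4\in[0,K^2]$. Now $H_\sigma=H^+$ has a unique minimizer in $[1,2]\times D$. It has $u_2=0$, by reflection of the second column of $z$. It does not have $u_1=-1$, since $\partial_{u_1}H^+<0$ there.

Let $r_\beta$ minimize $H^+$ subject to $u=(1,0)$. By convexity, this point is the minimizer if and only if
$$\Delta(\beta):=\sigma^{-4}\,\partial_{u_1}H^+\big(r_\beta,(1,0)\big)\le0 .$$
By (8), $\Delta(\beta)=\kappa^4-\kappa^2\beta/4+o(1)$. The convergence of the second derivatives in $b$ also gives
$$\partial_\beta H^+=\frac{\sigma^4}{2b_2}\partial_{b_2}H^+=\sigma^4\Big(1-\tfrac\kappa4r(1+u_1)+o(1)\Big)$$
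in $C^2$. Hence $dr_\beta/d\beta=O(\sigma^4)$ and $\Delta'=-\kappa^2/4+o(1)$. So $\Delta$ has exactly one zero $\beta_*$ in $[0,K^2]$, and $\beta_*\to4\kappa^2=2\pi$. We define
$$\tau=\sqrt{\beta_*}\,\sigma^3 .$$

*Step 4: below the threshold.* For $\beta<\beta_*$ the minimizer is interior, and (8) gives $u_1=\beta/(2\pi)+o(1)$. Thus, modulo $SO(2)$,
$$z=\operatorname{diag}(d_+,\pm d_-),\qquad d_\pm^2=\tfrac12r^2(1\pm u_1)>0 .$$
These are the asserted singular values. The set of means is the orbit of this shape under all $Q\in O(N)$ with $bQ=b$.

For $\beta>0$, the first row of $z$ stays fixed and the second runs through a sphere in $\mathbb R^{N-1}$. The resulting shapes are distinct, which gives (c). For $\beta=0$, rotational symmetry forces $u=0$, so $d_+=d_-$. Orthonormal $2$-frames modulo $SO(2)$ are oriented planes, which gives (d).

*Step 5: at and above the threshold.* For $\beta\ge\beta_*$ the minimizer is $z=r_\beta e_1e_1^T$. It is fixed by every $Q$ with $bQ=b$, so the mean is unique. Near it we use the chart $(x,\rho,\alpha,\nu)$ with
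$$z=\begin{pmatrix}\rho&\alpha\\0&\nu\end{pmatrix},\qquad\alpha,\nu\in\mathbb R^{k-3}. \tag{10}$$
At $x=0$, $H_\sigma$ is even in each of $\alpha,\nu$ and invariant under their simultaneous rotation. So the Hessian is block diagonal, with scalar blocks for $\alpha$ and $\nu$ that can be read off from $H^+$.

The blocks of $x$ and $\rho$ are positive. The coordinate $\alpha$ moves $u$ along $\partial D$, so its block is a positive multiple of $\partial_{u_2}^2H^+-\partial_{u_1}H^+>0$. For $\alpha=0$ we have $u_1=1-2\|\nu\|^2/r^2$, so the block of $\nu$ is a positive multiple of $-\Delta(\beta)$. It is positive for $\beta>\beta_*$ and zero for $\beta=\beta_*$. This completes (a) and (b). $\square$

## 5 Slow Convergence at the Threshold

Let $[p_n]$ be a measurable choice of sample mean of $n$ independent copies of $X$. Convergence slower than $n^{-1/2}$ is called *smeariness*. It has been found for specially constructed distributions on circles and spheres (Hotz and Huckemann (2015); Eltzner and Huckemann (2019); Eltzner (2022)). Following the M-estimation approach of Eltzner and Huckemann (2019), we obtain it here for Gaussian landmarks with arbitrarily small noise.

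**Theorem 5.1.** *Let $\sigma$ be sufficiently small and let $[p^*]$ be the mean in case (a) or (b) of Theorem 2.2. In case (a), $\sqrt n\big(\phi([p_n])-\phi([p^*])\big)$ is asymptotically centered normal in every chart $\phi$. In case (b),*
$$n^{1/6}\,d([p_n],[p^*])\overset d\longrightarrow c_\sigma\|G\|^{1/3},\qquad G\sim\mathcal N(0,I_{k-3}),$$
*where $c_\sigma\sim(4\sigma)^{-1/3}$ as $\sigma\to0$.*

**Proof.** Sample means are consistent (Ziezold (1977)). The loss is uniformly Lipschitz in $[p]$ and almost surely differentiable at $[p^*]$. With the non-singular Hessian, these are the hypotheses of van der Vaart (1998, Theorem 5.23), which gives (a).

In case (b), use the chart (10) and put $\theta=(x,\rho-r_{\beta_*},\alpha)$. By evenness and the positive Hessian blocks, setting first $x$ and then $\alpha$ to zero lowers $H_\sigma$ by at least $c(\|x\|^2+\|\alpha\|^2)$. What remains is $H^+$ at $u=(1-2\|\nu\|^2/r^2,0)$.

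At the mean, $H^+$ has vanishing gradient and positive definite Hessian in $(r,u_1)$. By (8), the Schur complement of the radial entry is $\kappa^4\sigma^4(1+o(1))$. Consequently, near the mean,
$$H_\sigma-\min H_\sigma\ge c'(\|\theta\|^2+\|\nu\|^4),\qquad\min_\theta H_\sigma-\min H_\sigma=a\|\nu\|^4+o(\|\nu\|^4), \tag{11}$$
where $c'>0$ depends on $\sigma$ and $a\sim2\sigma^4$. The inner minimum is attained at $\theta=O(\|\nu\|^2)$.

For a Lipschitz loss, quartic growth gives $(\theta_n,\nu_n)=O_P(n^{-1/6})$ (ibid., Theorem 5.52). On this scale, the increments of the empirical version of $H_\sigma$ from the mean equal those of $H_\sigma$ plus
$$n^{-1/2}\langle G_n,(\theta,\nu)\rangle+o_P(n^{-2/3})$$
(ibid., Lemma 19.31). Here $G_n$ is the normalized sum of the gradients of $\sigma^{-2}f$ at the mean. By (11), $\theta_n=O_P(n^{-1/3})$, so the linear term in $\theta$ is negligible. Thus $n^{1/6}\nu_n$ minimizes $a\|\cdot\|^4+\langle G_n^\nu,\cdot\rangle$ up to $o_P(1)$.

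By symmetry, $G_n^\nu\overset d\to v_\sigma G$ for some $v_\sigma\ge0$. As $\sigma\to0$, the $\nu$-gradient of $\sigma^{-2}f$ tends almost surely to that of (3), by the smoothness shown in the proof of Lemma 3.3. This limit is $\mathcal N(0,4I)$. The gradient is dominated by $C(1+\|Z\|)$ because $\|\nabla_pf\|\le Cd$. Hence $v_\sigma\to2$, and
$$n^{1/6}\nu_n\overset d\longrightarrow-\Big(\frac{v_\sigma}{4a}\Big)^{1/3}\frac G{\|G\|^{2/3}} .$$
A unit step in $\nu$ is horizontal and has length $\sigma/\sqrt{1+\sigma^2r_{\beta_*}^2}$ in $\Sigma_3^k$. Therefore $c_\sigma\sim\sigma(4\sigma^4)^{-1/3}=(4\sigma)^{-1/3}$. $\square$

## 6 Discussion

The first group in the simulation of Huckemann (2011a) consists of noisy versions of a collinear shape in $\Sigma_3^4$. By Proposition 2.1 it has no unique population mean of any of the three types, at any noise level. For small noise it has exactly two, which are mirror-image tetrahedra. This does not affect the simulated powers, but the uniqueness hypothesis of the central limit theorem fails for that group.

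For $k=4$, the leading terms of (8) and (9) are the energy of a magnet with one easy axis in an external field (Stoner and Wohlfarth (1948)). The noise creates the axis and the template acts as the field. The axis is very weak: at the threshold, the scale $c_\sigma n^{-1/6}$ falls below $\sigma$ only when $n$ is of order $\sigma^{-8}$.

Our $\sigma_0$ is not explicit and may depend on $k$ and $\psi$. We leave open whether solid templates have a unique mean at every noise level, and what happens for landmarks in higher dimensions.

Finally, the dimension of the mean is not monotone in that of the template. Under small noise, a planar template above the threshold has a planar mean, while a collinear template has only solid ones.
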